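\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{One Hash at a Time: A Simpler Proof of the\\
Bloom Filter Bounds for Graph DNA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Wu, Yu, Rao, Sharpnack and Hsieh on
the number of 1-bits shared by the Bloom filters of two graph neighborhoods.
Its proof rests on the theory of negative association. We replace that theory
by one use of Bernoulli's inequality: exchanging a hash value for a row of
independent bits cannot decrease the generating function of the count, and once
every hash value is exchanged, the count is binomial with its original mean.
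All the tail bounds then follow from Markov's inequality, with explicit
constants and a better exponent in the lower bound. Two clauses of the original
statements, an upper tail bound and an upper bound on the mean, can fail for
disjoint neighborhoods. We determine exactly where each is true and prove it
there. Every other clause is proved without restriction.
\end{abstract}

\section{Introduction}

Recommender systems often have access to a graph on their users, but its
multi-hop neighborhoods are too large to store. The Graph DNA encoding of
Wu et al.~\cite{wu} keeps a Bloom filter \cite{bloom} of each neighborhood
instead. Their main theorem justifies this by relating the number $Q$ of 1-bits
common to two filters to the overlap of the two neighborhoods. It appears as
Theorem~1 of \cite{wu}, and in a more precise form as Theorem~2. We treat both
and keep that numbering.

The difficulty is that the bits of a Bloom filter are dependent. The proof in
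\cite{wu} handles this by importing four results from \cite{dr,jp}: a random
unit vector is negatively associated; negative association is preserved by
independent unions; it is preserved by increasing functions of disjoint blocks;
and it implies Chernoff bounds. Our proof needs none of these and no other
correlation or concentration theorem. Their place is taken by
Lemma~\ref{lem:swap}, which comes down to $1+su\le(1+u)^s$ and covers both
tails at once. We also derive Theorem~\ref{thm:bf} from a union bound on $\E Q$,
so that it no longer depends on the finer estimate of the mean in
Theorem~\ref{thm:main}.

When the neighborhoods intersect, we obtain both theorems of \cite{wu} in full.
When they are disjoint, two clauses are false as printed
(Remarks~\ref{rem:tail} and~\ref{rem:mean}), and we prove each on exactly the
range where it holds.

\paragraph{Related Work}
The count $Q$ is an occupancy statistic. Tail bounds for such statistics were
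given in \cite{kmps}, and have also been obtained from negative association
\cite{dr}, the FKG inequality \cite{dpr} and size biased couplings \cite{bgi}.
Negative association remains the usual route; see \cite[Lemma~2.5]{fkk} for a
recent example. For common bits in particular, Pratap et al.~\cite{pbr} note
that one hash value raises the count by $0$ or $1$ and apply the
Azuma--Hoeffding inequality. The resulting deviations are governed by the sizes
of the sets rather than by $\E Q$, so they do not give the theorems considered
here. Clarkson et al.~\cite{cuy} analyze intersection estimates from Bloom
filters through a Bernstein-type form of McDiarmid's inequality.

The ingredients of our argument have precedents. Exchanging independent inputs
one at a time is Lindeberg's method \cite{lindeberg}. Shao \cite{shao} compares
negatively associated sums with their independent versions, and Duppala et
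al.~\cite{duppala} compare exponential moments by exchanging one negatively
dependent variable at a time. Our single exchange is an elementary case of the
principle that mutually exclusive variables have the least variable sum
\cite{dd}. The inequality in Lemma~\ref{lem:swap} is itself a known consequence
of negative association, and the exact formula for $\E Q$ is taken from
\cite{wu}. Our contribution is the direct proof, which to our knowledge has not
been given for these bounds, together with their exact range of validity.

\section{Methodology}

We first fix the model and then state the main theorem. The proofs are in the
Appendix.

\subsection{Bloom Filter}

There are $c\ge2$ positions and $k\ge1$ hash functions. As in \cite{wu}, the
values $h_t(v)$, over all $t\le k$ and all nodes $v$, are independent and uniform
on $\{1,\dots,c\}$, and no saturation threshold is applied. We write each value
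$h_t(v)$ as a \emph{row} in $\{0,1\}^c$ whose only $1$ is at position $h_t(v)$.
The Bloom filter $B_X$ of a finite set $X$ is the bitwise `or' of the $k|X|$ rows
that belong to its elements.

For two sets $X,Y$, call a position \emph{common} if both $B_X$ and $B_Y$ have a
$1$ there. Let $Q=\langle B_X,B_Y\rangle$ be the number of common positions, and
put
\[
\mu=\E Q,\qquad a=k|X\setminus Y|,\qquad b=k|Y\setminus X|,\qquad m=k|X\cap Y|,
\]
\[
M=k^2\frac{|X\triangle Y|^2}{4c}+\frac{ck|X\cap Y|}{c-1}
 =\frac{(a+b)^2}{4c}+\frac{cm}{c-1}.
\]

\subsection{Common Bits of Graph DNA Encodings}

At depth $d$, Graph DNA encodes node $i$ by the Bloom filter of
$\mathcal N_d(i)$, the set of nodes within distance $d$ of $i$. Neighborhoods are
nonempty, so $\mu>0$ for any two of them.

\begin{theorem}\label{thm:bf}
Let $X=\mathcal N_d(i)$ and $Y=\mathcal N_d(j)$, and put $\kappa=M\ln(1+1/\mu)$.
Take $C_1=e$ and any $0<C_0\le\kappa$. For every $\gamma\in(0,1)$, with
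probability at least $1-\gamma$,
\begin{equation}\label{eq:upper}
Q\le\Big(1+\frac1{C_0}\ln\frac{C_1}{\gamma}\Big)M .
\end{equation}
The universal value $C_0=\ln2$ is admissible whenever $M\ge1$, and in particular
whenever $X$ and $Y$ intersect.

Moreover, let $\delta\in(0,1)$ and $\alpha=\delta/3$. If $c\alpha>m$, then
\begin{equation}\label{eq:lower}
\P\{Q>(1-\delta)m\}\ \ge\ 1-e^{-\delta^2m/3}\ \ge\ 1-e^{-(1-\delta)\delta^2m/3}.
\end{equation}
\end{theorem}

The last expression in \eqref{eq:lower} is the bound stated in \cite{wu}. We
deduce Theorem~\ref{thm:bf} from Theorem~\ref{thm:main} in the Appendix. Both
come from the single estimate $\E z^Q\le e^{(z-1)\mu}$, which
Lemma~\ref{lem:swap} supplies for all $z\ge0$.

\begin{remark}\label{rem:tail}
In \cite{wu}, \eqref{eq:upper} is asserted with universal constants for all pairs
of nodes. This is false. For two isolated nodes and $k=1$ we have
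$\P\{Q=1\}=M=1/c$. Fix $C_0,C_1>0$ and take $\gamma=1/(2c)$. For large $c$ the
right side of \eqref{eq:upper} is below $1$, so the bound fails with probability
$1/c>\gamma$. Theorem~\ref{thm:bf} recovers all that is true: by
Proposition~\ref{prop:range}, if \eqref{eq:upper} holds with fixed constants on
some class of instances, then Theorem~\ref{thm:bf} provides fixed constants for
that class.
\end{remark}

\begin{remark}\label{rem:mean}
Theorem~2 of \cite{wu} asserts that $\mu\le c(1-e^{-M/c})$. In the same example
this reads $1/c\le c(1-e^{-1/c^2})$, which is false. The proof there uses an
auxiliary inequality that reduces to $\ln(1-x^2)\ge-x^2$ when $a=b=1$.
Theorem~\ref{thm:main} shows that two distinct singletons with $k=1$ are the only
exception.
\end{remark}

\section{Conclusion}

We have shown that the Bloom filter bounds for Graph DNA need no theory of
negative dependence. With all other hash values fixed, the number of common bits
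is a constant plus a partial sum of the remaining row, and Bernoulli's inequality
compares that row with independent bits. This one comparison yields every tail
bound, and also shows where the original upper tail bound stops being true.

\section{Appendix}

\subsection{Theory for Bloom Filters}

We use the convention $0^0=1$.

\begin{theorem}\label{thm:main}
Let $X,Y$ be any finite sets, and put $\Gamma_0=c(1-e^{-m/c})$ and
$\Gamma_1=c(1-e^{-M/c})$.
\begin{enumerate}
\item[(i)] For all $z\ge0$,
\begin{equation}\label{eq:pgf}
\E z^Q\le e^{(z-1)\mu}.
\end{equation}
For $\delta\ge0$ and for $0\le\delta\le1$, respectively,
\[
\P\{Q\ge(1+\delta)\mu\}\le\Big(\frac{e^{\delta}}{(1+\delta)^{1+\delta}}\Big)^{\mu},
\qquad
\P\{Q\le(1-\delta)\mu\}\le\Big(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\Big)^{\mu}.
\]
\item[(ii)] $\Gamma_0\le\mu\le M$.
\item[(iii)] $\mu\le\Gamma_1$ if and only if $(a,b,m)\ne(1,1,0)$.
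\end{enumerate}
\end{theorem}

The proof is in subsection~\ref{sec:main}. We first derive
Theorem~\ref{thm:bf}, which needs only \eqref{eq:pgf} and (ii).

\begin{proof}[Proof of Theorem~\ref{thm:bf}]
Take $z=1+1/\mu$ in \eqref{eq:pgf}, so that $\E z^Q\le e$. By Markov's
inequality, with probability at least $1-\gamma$ we have $z^Q\le e/\gamma$, that
is,
\[
Q\le\frac{M}{\kappa}\ln\frac e\gamma .
\]
This implies \eqref{eq:upper}. If $M\ge1$, then
$e^\kappa=(1+1/\mu)^M\ge1+M/\mu\ge2$. If $X$ and $Y$ intersect, then
$M\ge m\ge1$.

Now suppose that $m<c\delta/3$. Then
$\mu\ge\Gamma_0\ge m-m^2/(2c)\ge(1-\delta/6)m$. Also
\[
-(1-\delta)\ln(1-\delta)=\delta-\sum_{n\ge2}\frac{\delta^n}{n(n-1)}
\le\delta-\frac{\delta^2}2 .
\]
Markov's inequality with $z=1-\delta$ therefore gives
\[
\P\{Q\le(1-\delta)m\}\le(1-\delta)^{-(1-\delta)m}e^{-\delta\mu}
\le e^{(\delta-\delta^2/2)m-\delta(1-\delta/6)m}=e^{-\delta^2m/3}.\qedhere
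\]
\end{proof}

\subsubsection{Binomial Comparison for Bloom Filters}

\begin{lemma}\label{lem:swap}
For all $z\ge0$, we have $\E z^Q\le\big(1+(z-1)\mu/c\big)^c$.
\end{lemma}

\begin{proof}
The definition of $Q$ makes sense for arbitrary rows in $\{0,1\}^c$. Replace the
rows, one at a time, by fresh rows of $c$ independent Bernoulli$(1/c)$ bits. We
claim that no replacement decreases $\E z^Q$.

Condition on all rows except the row $r$ being replaced, which is independent of
them. The indicator that position $\ell$ is common is now a nondecreasing
function of the bit $r_\ell$ alone, so it is $0$, $1$ or $r_\ell$. Hence
\[
Q=Q_0+\sum_{\ell\in S}r_\ell ,
\]
where the number $Q_0$ and the set $S$ are determined by the other rows. The sum
is Bernoulli$(|S|/c)$ before the replacement and Binomial$(|S|,1/c)$ after it.
The claim thus follows from Bernoulli's inequality,
\[
1+|S|\,\frac{z-1}{c}\ \le\ \Big(1+\frac{z-1}{c}\Big)^{|S|}.
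\]

After the last replacement all bits are independent, so the $c$ positions are
common independently of one another. At any one position, the bits of the
different rows are independent Bernoulli$(1/c)$ variables, just as they were at
the start. Each position is therefore still common with probability $\mu/c$. The
final count is Binomial$(c,\mu/c)$, whose generating function is
$(1+(z-1)\mu/c)^c$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\textbf{(i)} Lemma~\ref{lem:swap} and $1+u\le e^u$ give \eqref{eq:pgf}. By
Markov's inequality with $z=1\pm\delta$, the two tail probabilities are at most
$z^{-z\mu}e^{(z-1)\mu}$, as stated. (For $z=0$, use $\P\{Q=0\}=\E\,0^Q$.)

\medskip\noindent
\textbf{(ii)} Put $p=1/c$ and $q=1-p$. A position is common exactly when it is
hit by one of the $m$ hash values of $X\cap Y$, or by one of the $a$ values of
$X\setminus Y$ together with one of the $b$ values of $Y\setminus X$. The union
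bound gives $\mu\le c(mp+abp^2)\le M$, since $ab\le(a+b)^2/4$. Independence gives
\begin{equation}\label{eq:mean}
1-\mu/c=q^mf(a,b),\qquad\text{where } f(a,b)=1-(1-q^a)(1-q^b).
\end{equation}
Since $f\le1$ and $q\le e^{-p}$, we get $\mu\ge\Gamma_0$.

\medskip\noindent
\textbf{(iii)} Remark~\ref{rem:mean} shows that the bound fails at $(1,1,0)$. In
all other cases, by \eqref{eq:mean} and $p/q=1/(c-1)$, it suffices to prove
\begin{equation}\label{eq:goal}
q^mf(a,b)\ge e^{-mp/q-abp^2}.
\end{equation}
By symmetry assume $a\le b$. From $1/q=1+p/q$ we have $q\ge e^{-p/q}$. This
settles the case $a=0$, where $f=1$.

Suppose $a\ge1$ and $b\ge2$. The number $f(a,b)=q^b\cdot1+(1-q^b)\,q^a$ is a
weighted average of $1$ and $q^a$. Convexity of $u\mapsto u^t$ thus gives
$f(ta,b)\ge f(a,b)^t$ for $t\ge1$, and the same holds in the second argument.
Since $p\le1/2$,
\[
f(a,b)\ge f(1,2)^{ab/2}=(1-2p^2+p^3)^{ab/2}\ge(1-2p^2+2p^4)^{ab/2}\ge e^{-abp^2},
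\]
where the last step uses $e^{-u}\le1-u+u^2/2$ for $u\ge0$. Multiplying by
$q^m\ge e^{-mp/q}$ gives \eqref{eq:goal}.

The remaining case is $a=b=1$ and $m\ge1$, where $f=1-p^2$. Comparing
coefficients, we have
\[
-\ln\big(q(1-p^2)\big)=\sum_{n=1,3,\dots}\frac{p^n}{n}
+\sum_{n=2,4,\dots}\frac{3p^n}{n}\le p^2+\sum_{n\ge1}p^n=p^2+\frac pq .
\]
Together with $q^{m-1}\ge e^{-(m-1)p/q}$, this gives \eqref{eq:goal}. \qed

\subsection{Range of Validity of the Upper Bound}

The proofs above do not use this subsection. It shows that the condition on $C_0$
in Theorem~\ref{thm:bf} excludes no class on which \eqref{eq:upper} is true. An
\emph{instance} is a choice of $c$, $k$ and nonempty sets $X,Y$.

\begin{proposition}\label{prop:range}
A class of instances admits constants $C_0,C_1>0$ such that, for every instance
and every $\gamma\in(0,1)$, \eqref{eq:upper} holds with probability at least
$1-\gamma$, if and only if $\kappa$ is bounded away from $0$ on the class.
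\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:bf}, whose proof applies to any nonempty $X,Y$.
For necessity, we may increase $C_1$ so that $C_1\ge1$. Instances with $M\ge1$
have $\kappa\ge\ln2$, so consider one with $M<1$. Then $\mu<1$, and hence
$M\le\kappa/\ln2$. Take $\gamma=\mu/(1+\mu)$. By \eqref{eq:pgf} at $z=0$,
\[
\P\{Q=0\}\le e^{-\mu}<\frac1{1+\mu}=1-\gamma .
\]
The right side of \eqref{eq:upper} must therefore be at least $1$. Since
$M\ln(1/\gamma)=\kappa$,
\[
1\le\Big(1+\frac{\ln C_1}{C_0}\Big)M+\frac{\kappa}{C_0}
\le\frac{\kappa}{C_0}\Big(\frac{C_0+\ln C_1}{\ln2}+1\Big),
\]
which is a positive lower bound on $\kappa$ depending only on $C_0$ and $C_1$.
\end{proof}

\end{document}
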